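# A short proof of the nondegenerate fuzzy multiplier rule in Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nghia (2012) showed that the fuzzy multiplier rule in Asplund spaces holds with cost multiplier one and with no qualification condition. His theorem allows a lower semicontinuous cost, finitely many lower semicontinuous inequality constraints and continuous equality constraints, and a closed constraint set. The error is measured by a weak\* neighborhood of the origin. We give a short proof in the same generality. The equalities are relaxed to thin strips, the resulting inequalities are penalized exponentially, and the weak fuzzy sum rule is applied once. The multipliers obtained are strictly positive and are given by an explicit formula.

*MSC:* 49J52, 49K27, 90C48

*Keywords:* Fuzzy multiplier rule; Fréchet subdifferential; Asplund space; Exponential penalty

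## 1. Introduction

We consider the program

$$
\begin{cases}
\text{minimize } \varphi_0(x)\ \text{ subject to}\\
\varphi_k(x)\le 0, & k=1,\dots,m,\\
\varphi_k(x)=0, & k=m+1,\dots,p,\\
x\in\Omega,
\end{cases}
\tag{1.1}
$$

in an Asplund space $X$, where $p=m+r$, the set $\Omega$ is closed, and the functions take values in $\overline{\mathbb R}:=\mathbb R\cup\{\infty\}$. Near a local solution $\bar x$, the functions $\varphi_0,\dots,\varphi_m$ are lower semicontinuous (l.s.c.) and the remaining ones are continuous.

Borwein, Treiman and Zhu [1] proved a fuzzy multiplier rule for (1.1) in reflexive spaces, and it was carried over to Asplund spaces in [2,3]. That rule is of Fritz John type, so the multiplier of the cost may vanish. Nghia [4, Theorem 3.1] discovered that this multiplier can always be taken equal to one. More precisely, for every weak\* neighborhood $V^*$ of the origin there are $\lambda_k\ge0$ and points $x_k$ and $\widehat x\in\Omega$, as close to $\bar x$ as we wish, such that

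$$
0\in\widehat\partial\varphi_0(x_0)+\sum_{k=1}^m\lambda_k\widehat\partial\varphi_k(x_k)+\sum_{k=m+1}^{p}\lambda_k\big(\widehat\partial\varphi_k(x_k)\cup\widehat\partial(-\varphi_k)(x_k)\big)+\widehat N(\widehat x;\Omega)+V^*. \tag{1.2}
$$

The proof in [4] first estimates the Fréchet normals to sublevel sets and level sets. This takes three technical lemmas and draws on the approximate extremal principle and on ideas from infinite programming. The estimates are then combined by Fabian's weak fuzzy sum rule [5].

The closest other approach we know is that of Mordukhovich and Nghia [6], who reach fuzzy conditions for cone-constrained programs through subdifferentials of supremum functions. General formulas for such subdifferentials are given by Pérez-Aros [7]. See also the approximate chain rules in [8, Section 3.5] and the approximate stationarity conditions of Kruger and Mehlitz [9].

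Our proof of (1.2) keeps only one of the tools of [4], the sum rule, which involves neither constraints nor multipliers. It needs no normal cone estimates, extremal principle or supremum functions. Two observations replace them.

- The penalty $e^{nt}/n$ is smooth with positive derivative. Its composition with an l.s.c. function therefore obeys an exact chain rule, proved by taking logarithms.
- For $\delta>0$, the relaxed constraint $|\varphi_k|\le\delta$ is locally a single inequality, because the two sides of the strip do not meet. This selects the sign in (1.2).

The individual devices are classical. Passing to a finite-dimensional subspace to gain compactness is the usual technique of weak fuzzy calculus [10,5,8]. Penalizing on a compact ball with a localizing term is McShane's method [11], which also underlies the approximate Karush–Kuhn–Tucker conditions for smooth programs [12]. The exponential penalty comes from numerical optimization; see [13]. Our contribution is to combine them into a proof of Nghia's theorem.

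Section 2 recalls the definitions and the sum rule. Section 3 states the theorem and deduces a normal cone estimate from it. Section 4 contains two elementary lemmas and the proof.

We write $X^*$ for the dual of $X$, $\mathbb B$ and $\mathbb B^*$ for the closed unit balls, and $\mathbb B_\rho(x)$ for the closed ball of radius $\rho$ about $x$. The indicator function $\iota_C$ equals $0$ on $C$ and $\infty$ elsewhere. We set $e^\infty=\infty$.

## 2. Preliminaries

A Banach space is *Asplund* if each of its separable subspaces has a separable dual. If $f:X\to\overline{\mathbb R}$ is finite at $x$, its *Fréchet subdifferential* $\widehat\partial f(x)$ consists of all $x^*\in X^*$ such that

$$
f(u)\ge f(x)+\langle x^*,u-x\rangle+o(\|u-x\|)\qquad\text{as }u\to x. \tag{2.1}
$$

The *Fréchet normal cone* to $C$ at $x\in C$ is $\widehat N(x;C):=\widehat\partial\iota_C(x)$.

The following result is the only one we quote, and the only place where the Asplund property enters.

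**Lemma 2.1 (weak fuzzy sum rule [5, Theorem 2]).** *Let $X$ be Asplund, and let $f_1,\dots,f_N:X\to\overline{\mathbb R}$ be finite at $w$ and l.s.c. around $w$. Suppose that $w$ is a local minimizer of $f_1+\dots+f_N$. Then for every $\gamma>0$ and every weak\* neighborhood $W^*$ of $0$ there are $w_i\in\mathbb B_\gamma(w)$ with $|f_i(w_i)-f_i(w)|\le\gamma$ and*

$$
0\in\widehat\partial f_1(w_1)+\dots+\widehat\partial f_N(w_N)+W^*.
$$

This local form follows from the one for globally l.s.c. functions by setting each $f_i$ equal to $\infty$ outside a small closed ball about $w$.

## 3. The nondegenerate optimality condition

**Theorem 3.1.** *Let $X$ be Asplund, let $\Omega\subset X$ be closed, and let $\bar x$ be a local solution of (1.1) with $\varphi_0(\bar x)$ finite. Assume that $\varphi_0,\dots,\varphi_m$ are l.s.c. around $\bar x$ and that $\varphi_{m+1},\dots,\varphi_p$ are continuous around $\bar x$. Then for every $\varepsilon>0$ and every weak\* neighborhood $V^*$ of $0$ in $X^*$ there exist*

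- *points $x_k\in\mathbb B_\varepsilon(\bar x)$ with $|\varphi_k(x_k)-\varphi_k(\bar x)|\le\varepsilon$ for $k=0,\dots,p$, and a point $\widehat x\in\Omega\cap\mathbb B_\varepsilon(\bar x)$,*
- *multipliers $\lambda_1,\dots,\lambda_p>0$ and signs $\sigma_1,\dots,\sigma_p\in\{-1,1\}$, with $\sigma_k=1$ for $k\le m$,*

*such that*

$$
0\in\widehat\partial\varphi_0(x_0)+\sum_{k=1}^p\lambda_k\,\widehat\partial(\sigma_k\varphi_k)(x_k)+\widehat N(\widehat x;\Omega)+V^*. \tag{3.1}
$$

*In particular, (1.2) holds.*

In infinite dimensions, $V^*$ cannot in general be replaced by a small dual ball; see [14].

Complementary slackness cannot be added either. Take $X=\Omega=\mathbb R$, $p=m=1$ and $\varphi_0(x)=x$, and let $\varphi_1=-1$ on $[0,\infty)$ and $\varphi_1=1$ elsewhere. Then $\bar x=0$ is optimal and $\varphi_1(\bar x)<0$, but (3.1) fails for $\lambda_1=0$ and $V^*=(-1,1)$.

Normal cone estimates, which precede the theorem in [4], now follow from it.

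**Corollary 3.2.** *Let $C$ be the feasible set of (1.1), let $\bar x\in C$, and let $X$, $\Omega$ and $\varphi_1,\dots,\varphi_p$ satisfy the assumptions of Theorem 3.1. For every $x^*\in\widehat N(\bar x;C)$, every $\varepsilon>0$ and every weak\* neighborhood $V^*$ of $0$, there are $\widehat x$ and $x_k,\lambda_k,\sigma_k$ $(k=1,\dots,p)$ as in that theorem with*

$$
x^*\in\sum_{k=1}^p\lambda_k\,\widehat\partial(\sigma_k\varphi_k)(x_k)+\widehat N(\widehat x;\Omega)+V^*.
$$

**Proof.** Choose $\eta>0$ and a weak\* neighborhood $U^*$ of $0$ with $U^*+\eta\mathbb B^*\subset V^*$. The function $\varphi_0:=-\langle x^*,\cdot\rangle+\eta\|\cdot-\bar x\|$ has a local minimum over $C$ at $\bar x$, and all its subgradients lie in $-x^*+\eta\mathbb B^*$. Apply Theorem 3.1 with $U^*$. $\square$

## 4. Proof of Theorem 3.1

The first lemma is the usual convergence argument for penalty methods. We use it twice.

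**Lemma 4.1.** *Let $K\subset X$ be compact, let $f:K\to\overline{\mathbb R}$ be l.s.c., and let $a\in S\subset K$ minimize $f$ over $S$, with $f(a)<\infty$. Let $\pi_n:K\to[0,\infty]$ be l.s.c. functions such that $\pi_n(a)\to0$ and each point of $K\setminus S$ has a neighborhood in $K$ on which $\pi_n\to\infty$ uniformly. Then for every $\eta>0$ the functions $f+\eta\|\cdot-a\|+\pi_n$ have minimizers $u_n$ over $K$, and $u_n\to a$.*

**Proof.** Minimizers exist by compactness, and they satisfy

$$
f(u_n)+\eta\|u_n-a\|+\pi_n(u_n)\le f(a)+\pi_n(a).
$$

Since $f$ is bounded below on $K$, we have $\limsup\pi_n(u_n)<\infty$. Hence every cluster point $u$ of $(u_n)$ lies in $S$. Lower semicontinuity gives $f(u)+\eta\|u-a\|\le f(a)\le f(u)$, so $u=a$. $\square$

**Lemma 4.2.** *Let $\psi:X\to\overline{\mathbb R}$ be finite at $x$, let $n>0$, and put $g:=e^{n\psi}/n$ and $\lambda:=e^{n\psi(x)}$. Then $\widehat\partial g(x)\subset\lambda\,\widehat\partial\psi(x)$.*

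**Proof.** Write (2.1) for $x^*\in\widehat\partial g(x)$, divide by $g(x)=\lambda/n$, and take logarithms. As $u\to x$, this gives

$$
\psi(u)-\psi(x)\ge\frac1n\ln\Big(1+\frac n\lambda\langle x^*,u-x\rangle+o(\|u-x\|)\Big)=\frac1\lambda\langle x^*,u-x\rangle+o(\|u-x\|).\qquad\square
$$

**Proof of Theorem 3.1.** We may assume that $\varphi_k(\bar x)=0$ for all $k$. Indeed, subtracting $\varphi_k(\bar x)$ from $\varphi_k$ changes no subdifferential, keeps $\bar x$ feasible, and can only shrink the feasible set.

Choose $\eta>0$ and $v_1,\dots,v_s\in\mathbb B$ such that

$$
W^*:=\{x^*\in X^*: |\langle x^*,v_j\rangle|\le\eta,\ j=1,\dots,s\}
$$

satisfies $3W^*\subset V^*$. Let $L$ be the linear span of $\bar x,v_1,\dots,v_s$. Fix a closed ball $B\subset\mathbb B_\varepsilon(\bar x)$ about $\bar x$ on which $\bar x$ is optimal, the semicontinuity and continuity assumptions hold, and

$$
\varphi_k\ge-\varepsilon\quad(0\le k\le m),\qquad|\varphi_k|\le\varepsilon\quad(m<k\le p). \tag{4.1}
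$$

The set $K:=\Omega\cap L\cap B$ is compact.

*Step 1: relax the equalities.* For $\delta\ge0$ consider the closed set

$$
S_\delta:=\{x\in K:\ \varphi_k(x)\le0\ \ (1\le k\le m),\quad|\varphi_k(x)|\le\delta\ \ (m<k\le p)\}.
$$

The sets $S_{1/n}$ decrease to $S_0$, so Lemma 4.1 applies to $\varphi_0$ with $a=\bar x$, $S=S_0$ and $\pi_n=\iota_{S_{1/n}}$. It yields $\delta>0$ and a point $z\in S_\delta\cap\operatorname{int}B$ that minimizes

$$
f:=\varphi_0+\eta\|\cdot-\bar x\|
$$

over $S_\delta$. In particular, $f(z)\le f(\bar x)=0$.

For $k>m$ choose $\sigma_k\in\{-1,1\}$ with $\sigma_k\varphi_k(z)\ge0$. By continuity, there is a closed ball $B'\subset B$ about $z$ on which $\sigma_k\varphi_k\ge-\delta$ for all $k>m$. Put $\psi_k:=\varphi_k$ and $\sigma_k:=1$ for $1\le k\le m$, and put $\psi_k:=\sigma_k\varphi_k-\delta$ for $k>m$. Then

$$
S_\delta\cap B'=\{x\in K\cap B':\ \psi_k(x)\le0,\ k=1,\dots,p\}. \tag{4.2}
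$$

*Step 2: penalize the inequalities.* Now let $\pi_n:=\frac1n\sum_{k=1}^pe^{n\psi_k}$, so that $\pi_n(z)\le p/n$. If a point of $K\cap B'$ is not in (4.2), then near it some $\psi_k$ exceeds a constant $c>0$, and there $\pi_n\ge e^{nc}/n\to\infty$. Thus Lemma 4.1 applies to $f$ on $K\cap B'$, with $a=z$ and $S=S_\delta\cap B'$.

Fix $n>p/\varepsilon$ so large that $f+\eta\|\cdot-z\|+\pi_n$ has a minimizer $w$ over $K\cap B'$ lying in $\operatorname{int}B'$. Write $g_k:=e^{n\psi_k}/n$. Comparing $w$ with $z$ gives

$$
\varphi_0(w)+\sum_{k=1}^pg_k(w)\le f(z)+\pi_n(z)\le\frac pn<\varepsilon. \tag{4.3}
$$

Moreover, $w$ is a local minimizer on $X$ of

$$
\varphi_0+\sum_{k=1}^pg_k+\iota_\Omega+h,\qquad\text{where }h:=\eta\|\cdot-\bar x\|+\eta\|\cdot-z\|+\iota_L .
$$

Each summand is finite at $w$ and l.s.c. around $w$.

*Step 3: apply the sum rule.* Lemma 2.1, with $\gamma$ small enough, gives points $x_0,\dots,x_p\in B$, $\widehat x\in\Omega\cap B$ and $y\in L$ such that

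$$
0\in\widehat\partial\varphi_0(x_0)+\sum_{k=1}^p\widehat\partial g_k(x_k)+\widehat N(\widehat x;\Omega)+\widehat\partial h(y)+W^* \tag{4.4}
$$

and, because (4.3) is strict,

$$
\varphi_0(x_0)+\sum_{k=1}^pg_k(x_k)<\varepsilon. \tag{4.5}
$$

By Lemma 4.2,

$$
\widehat\partial g_k(x_k)\subset\lambda_k\,\widehat\partial(\sigma_k\varphi_k)(x_k),\qquad\lambda_k:=e^{n\psi_k(x_k)}\in(0,\infty).
$$

The function $h$ is $2\eta$-Lipschitz on $L$, so testing (2.1) along the directions $\pm v_j$ shows that $\widehat\partial h(y)\subset2W^*$. Since $2W^*+W^*=3W^*\subset V^*$, inclusion (4.4) implies (3.1).

It remains to bound the function values. By (4.1), only the upper bounds for $k\le m$ are missing. From (4.5), $g_k>0$ and $\varphi_0(x_0)\ge-\varepsilon$ we get $\varphi_0(x_0)<\varepsilon$ and $g_k(x_k)<2\varepsilon$. As $2t\le e^t$ for all real $t$, it follows that

$$
2\varphi_k(x_k)\le g_k(x_k)<2\varepsilon\qquad(1\le k\le m).
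$$

The proof is complete. $\square$

**Remark 4.3.** The two more obvious ways of treating an equality do not give (3.1) directly. Splitting $\varphi_k=0$ into two inequalities produces a *sum* of multiples of subgradients of $\varphi_k$ and of $-\varphi_k$, whereas (1.2) allows only one of them. The quadratic penalty fails to obey the chain rule on the constraint set: for $\varphi(x)=\sqrt{|x|}$ on $\mathbb R$, we have $\widehat\partial(\varphi^2)(0)=[-1,1]$ but $2\varphi(0)\,\widehat\partial\varphi(0)=\{0\}$. Step 1 avoids both difficulties by fixing the sign before any subgradient is taken.

## References

[1] J.M. Borwein, J.S. Treiman, Q.J. Zhu, Necessary conditions for constrained optimization problems with semicontinuous and continuous data, Trans. Amer. Math. Soc. 350 (1998) 2409–2429.

[2] B.S. Mordukhovich, B. Wang, Necessary suboptimality and optimality conditions via variational principles, SIAM J. Control Optim. 41 (2002) 623–640.

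[3] H.V. Ngai, M. Théra, A fuzzy necessary optimality condition for non-Lipschitz optimization in Asplund spaces, SIAM J. Optim. 12 (2002) 656–668.

[4] T.T.A. Nghia, A nondegenerate fuzzy optimality condition for constrained optimization problems without qualification conditions, Nonlinear Anal. 75 (2012) 6379–6390.

[5] M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, Acta Univ. Carolin. Math. Phys. 30 (1989) 51–56.

[6] B.S. Mordukhovich, T.T.A. Nghia, Nonsmooth cone-constrained optimization with applications to semi-infinite programming, Math. Oper. Res. 39 (2014) 301–324.

[7] P. Pérez-Aros, Subdifferential formulae for the supremum of an arbitrary family of functions, arXiv:1801.00724 (2018).

[8] J.M. Borwein, Q.J. Zhu, Techniques of Variational Analysis, Springer, New York, 2005.

[9] A.Y. Kruger, P. Mehlitz, Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness, ESAIM Control Optim. Calc. Var. 28 (2022), article 42.

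[10] A.D. Ioffe, Calculus of Dini subdifferentials of functions and contingent coderivatives of set-valued maps, Nonlinear Anal. 8 (1984) 517–539.

[11] E.J. McShane, The Lagrange multiplier rule, Amer. Math. Monthly 80 (1973) 922–925.

[12] R. Andreani, G. Haeser, J.M. Martínez, On sequential optimality conditions for smooth constrained optimization, Optimization 60 (2011) 627–641.

[13] B.W. Kort, D.P. Bertsekas, A new penalty function method for constrained minimization, in: Proc. 1972 IEEE Conference on Decision and Control, pp. 162–166.

[14] J. Vanderwerff, Q.J. Zhu, A limiting example for the local "fuzzy" sum rule in nonsmooth analysis, Proc. Amer. Math. Soc. 126 (1998) 2691–2697.
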